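\documentclass[11pt]{article}
\usepackage{a4}
\usepackage{parskip}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cW}{{\cal W}}
\newcommand{\pen}{{\rm pen}}
\newcommand{\eop}{\hfill$\square$}

\begin{document}

\centerline{\bf A two-sided oracle inequality for the $\ell_1$-penalty}
\centerline{\bf in non-linear models with Gaussian design}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract} We determine what can be gained by tuning $\lambda$ in $\ell_1$-penalized maximum likelihood. The likelihood is a smooth function of finitely many linear predictors, and may be non-convex and singular. We assume a well-specified model, a bounded parameter space, weak identifiability, standard Gaussian covariables, $p\ge n^{1+c}$, and sparsity $s\le n/{\rm polylog}(p)$. For every true parameter, the smallest excess risk of a global minimizer, over all $\lambda>0$, is that of the noiseless problem at $\lambda\asymp\sqrt{\log p/n}$. This holds up to constant factors in the risk and in $\lambda$, and an additive term $s\log p\log n/n$. It yields exact worst-case rates for Gaussian mixture regression with $r$ components and weights bounded from below. With the best $\lambda$, the rate is $(s\log p/n)^{r/(2r-1)}$ for equal weights, and $(s\log p/n)^{(2r-1)/(4r-3)}$ for unknown weights and the weighted penalty. For unknown weights, the plain penalty and $r\ge3$, it is only $\sqrt{s\log p/n}$.

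\section{Introduction}\label{intro.section}

We observe independent copies $X_1,\ldots,X_n$ of $X=(Y,Z)$, where $Y\in\R$ and $Z\sim{\cal N}(0,I_p)$. The loss is
$$\rho_\theta(X)=\rho(Y,\beta Z,\eta),\qquad \theta=(\beta,\eta).$$
Here $\beta$ is an $r\times p$ matrix with rows $\beta_1,\ldots,\beta_r$, and $\eta$ lies in a fixed compact convex subset ${\cal H}$ of a Euclidean space. For all $u\in\R^r$ and $\eta\in{\cal H}$, the function $\exp[-\rho(\cdot,u,\eta)]$ is a probability density with respect to a fixed measure. The conditional density of $Y$ given $Z$ is the one belonging to a point $\theta^0$ of
$$\Theta:=\{\theta:\ \max_k\|\beta_k\|_2\le R,\ \eta\in{\cal H}\},\qquad R\ge2 .$$
The non-zero columns of $\beta^0$ are indexed by a subset of a set $S$, of size $s\ge1$. We write $P$ for the law of $X$ and $P_n$ for the empirical measure. The excess risk $\cE(\theta):=P(\rho_\theta-\rho_{\theta^0})$ is the Kullback--Leibler information. The estimator $\hat\theta_\lambda$ is any global minimizer over $\Theta$ of
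$$P_n\rho_\theta+\lambda\,\pen(\theta),\qquad \pen(\theta):=\sum_{k=1}^r w_k(\eta)\|\beta_k\|_1 .$$
The choice $w_k=1$ gives the plain $\ell_1$-penalty.

Such models are called extended GLMs by \cite{vdG12}, whose leading example is Gaussian mixture regression. Using generic chaining, she shows that, under a Lipschitz condition, a tuning parameter of the order
$$\lambda_0:=\sqrt{\log p/n}$$
dominates the empirical process. The resulting oracle bound for the excess risk has the form $H(C\lambda_0\Gamma)$. Here $\Gamma^2$ is the effective sparsity, and $H$ is the convex conjugate of the margin function. For a quadratic margin this is the familiar rate $s\log p/n$. Mixtures, however, have a much flatter margin when components are close, and then the bound is polynomially larger.

We ask whether this loss is real. There is reason to doubt it, since a flat excess risk comes with a small score. One might hope that a smaller $\lambda$, perhaps chosen from the data, removes the extra bias at no cost. We show that it does not, and we identify the best risk on the regularization path for each $\theta^0$. The answer is given by a deterministic problem.

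\begin{definition} (Noiseless bias)
For $\mu>0$, a noiseless solution $\theta_\mu$ is a minimizer over $\Theta$ of $\cE(\theta)+\mu\,\pen(\theta)$. The largest value of $\cE(\theta_\mu)$ among these minimizers is denoted by $\cB(\mu)$.
\end{definition}

We need two conditions, with constants $K\ge1$ and $\alpha>0$. Norms of matrices are entrywise, and $\beta_J$ is the matrix $\beta$ with the columns outside $J$ set to zero.

\begin{condition}\label{smooth.condition} (Smoothness)
The function $\rho$ is twice continuously differentiable in $(u,\eta)$. With $a:=1+|y|+\|u\|_2$, we have $-K\le\rho\le Ka^2$ and $\|\nabla_u\rho\|_2\le Ka$, and all first and second derivatives in $(u,\eta)$ are bounded by $Ka^K$. Further, $\EE_\theta\exp[Y^2/K]\le2$ for all $\theta\in\Theta$, and the $w_k$ are continuous with values in $[1/K,K]$.
\end{condition}

\begin{condition}\label{ident.condition} (Weak identifiability)
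We have $\max_k\|\beta^0_k\|_2\le R-1$, and for all $\theta\in\Theta$
$$\|\beta_{S^c}\|_2+\max_k(\|\beta_k\|_2-R+1)_+\le K\cE(\theta)^\alpha .$$
\end{condition}

The second condition says that a nearly correct parameter puts little mass on irrelevant variables and stays away from the boundary of the ball. It does not require $\beta_S$ or $\eta$ to be identifiable, and the Fisher information may vanish.

Under these conditions, and for the dimensions in (\ref{regime.equation}) below, we prove that with large probability
$$c\,\cB(c\lambda_0)-\Delta\ \le\ \inf_{\lambda>0}\cE(\hat\theta_\lambda)\ \le\ 3\,\cB(C\lambda_0)+C\Delta,\qquad \Delta:=\frac{s\log p\,\log n}{n}.$$
Best subset selection has excess risk at most $C\Delta$. So whenever the noiseless bias is of larger order than $\Delta$, it is the price of using the $\ell_1$-penalty, and no tuning rule avoids it.

The closest earlier results concern least squares. \cite{vdG18} compares the Lasso with its noiseless version and shows that the bias dominates. \cite{Bellec} bounds the risk of convex penalized least squares from below by a noise barrier and a large signal bias, also for data-dependent $\lambda$. We borrow the comparison with the noiseless problem from the first paper, and the separation into noise and bias from the second. \cite{FS}, \cite{DHL} and \cite{ZWJ} construct correlated designs on which the Lasso has a slow rate for all $\lambda$. In our setting the covariables are independent, and slow rates come from the non-linearity alone.

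For non-convex losses there are upper bounds, for example those of \cite{EvdG}. For mixture regression, \cite{SBvdG} obtain the fast rate, up to logarithms, when the Fisher information is non-singular. Over-specified sparse mixtures are studied in \cite{KLNH}, using an additional penalty, and in \cite{Latent}, where convergence rates for $\ell_1$-penalized location mixtures are derived. We are not aware of an earlier lower bound along the whole path for a general class of non-convex likelihoods.

The main difficulty is the range $c\lambda_0\le\lambda\le C\lambda_0$. There the estimator may fit noise with many irrelevant variables, and without convexity this gain could conceivably offset the bias. We show that the irrelevant columns are of two kinds. Those in directions with little Fisher information gain less than they cost. The others have a small Euclidean norm, and if they gained much, then fitting still more noise would improve on the global minimizer.

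\subsection{Organization of the paper}
Section \ref{oracle.section} states the two-sided inequality. Section \ref{examples.section} evaluates it in singular models. Section \ref{geometry.section} contains three deterministic lemmas, and Section \ref{process.section} the bounds for the empirical process. After some concluding remarks, Section \ref{proofs.section} proves the two main theorems.

\section{The two-sided oracle inequality}\label{oracle.section}

The constants $c,C,n_0>0$ depend only on $r,R,K,\alpha$ and ${\cal H}$, and $c$ and $C$ may change from line to line. We put
$$L:=\log p,\qquad \epsilon:=\sqrt s\,\lambda_0,\qquad A:=(K+3)\max(2,1/\alpha),$$
so that $\Delta=\epsilon^2\log n$. Throughout, we assume
\begin{equation}\label{regime.equation}
n\ge n_0,\qquad p\ge n^{1+1/K},\qquad \Delta\le L^{-2A}.
\end{equation}
Note that $K$ may be taken as large as one wishes.

\begin{theorem}\label{upper.theorem}
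Assume Condition \ref{smooth.condition}. With probability at least $1-C/n$, for all $\lambda\ge C\lambda_0$ and all minimizers $\hat\theta_\lambda$,
$$\cE(\hat\theta_\lambda)\le3\,\cB(2\lambda)+C\Delta .$$
\end{theorem}

The converse is our main result.

\begin{theorem}\label{lower.theorem}
Assume Conditions \ref{smooth.condition} and \ref{ident.condition}. With probability at least $1-C/n$, the following holds for all $\lambda>0$ and all minimizers $\hat\theta_\lambda$. If $\cE(\hat\theta_\lambda)\le L^{-A}$, then
$$\lambda\ge c\lambda_0\qquad\text{and}\qquad \cB(\lambda/2)\le C\bigl(\cE(\hat\theta_\lambda)+\Delta\bigr).$$
\end{theorem}

Both theorems are proved in Section \ref{proofs.section}.

\begin{corollary}\label{main.corollary}
Assume Conditions \ref{smooth.condition} and \ref{ident.condition}. With probability at least $1-C/n$,
$$c\,\cB(c\lambda_0)-\Delta\le\inf_{\lambda>0}\cE(\hat\theta_\lambda)\le3\,\cB(C\lambda_0)+C\Delta .$$
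The upper bound is achieved by a fixed multiple of $\lambda_0$.
\end{corollary}

{\bf Proof.} Comparing the noiseless solutions at two values of $\mu$ shows that $\cB$ is non-decreasing. The two theorems therefore give the claim, except for minimizers with $\cE(\hat\theta_\lambda)>L^{-A}$. For these, use $\cB(c\lambda_0)\le c\lambda_0\,\pen(\theta^0)\le C\epsilon\le CL^{-A}$. \eop

\begin{remark}\label{source.remark}
Take the plain penalty, no parameter $\eta$, and let $S_0$ be the set of non-zero entries of $\beta^0$. Suppose, as in \cite{vdG12}, that $\cE(\theta)\ge G(\tau(\beta-\beta^0))$ for a norm $\tau$ and a convex function $G$ with conjugate $H$. Suppose also that $\|v_{S_0}\|_1\le\Gamma\tau(v)$ whenever $\|v_{S_0^c}\|_1\le\|v_{S_0}\|_1$. A noiseless solution satisfies
$$\cE(\theta_\mu)\le\mu\Gamma\tau(\beta_\mu-\beta^0)\le\tfrac12\cE(\theta_\mu)+\tfrac12H(2\mu\Gamma).$$
Hence $\cB(\mu)\le H(2\mu\Gamma)$. Thus the margin condition and the effective sparsity serve to bound $\cB$, and Theorem \ref{lower.theorem} shows that nothing of smaller order than $\cB$ can take their place, apart from the term $\Delta$.
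\end{remark}

\begin{remark}\label{subset.remark}
Let $\tilde\theta$ minimize $P_n\rho_\theta$ over the $\theta\in\Theta$ with at most $s$ non-zero columns. Lemma \ref{event.lemma}(i) and Lemma \ref{basic.lemma} below give $\cE(\tilde\theta)\le C(\sqrt{\Delta\cE(\tilde\theta)}+\Delta)$. Hence $\cE(\tilde\theta)\le C\Delta$ with probability at least $1-C/n$.
\end{remark}

\section{Exact rates in singular models}\label{examples.section}

Let $\Theta_0(s)$ be the set of $\theta^0\in\Theta$ with at most $s$ non-zero columns and with $\max_k\|\beta_k^0\|_2\le R-1$. In this section, constants may also depend on the fixed parameters of the model.

\begin{definition} (Exponent)
A model and a penalty have exponent $e$ if the following two statements hold under (\ref{regime.equation}), each with probability at least $1-C/n$.

(i) For every $\theta^0\in\Theta_0(s)$, the choice $\lambda=C\lambda_0$ gives $\cE(\hat\theta_\lambda)\le C(s\log p/n)^e$.

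(ii) For some $\theta^0\in\Theta_0(s)$, we have $\cE(\hat\theta_\lambda)\ge c(s\log p/n)^e$ for all $\lambda>0$.
\end{definition}

All our exponents are at most $2/3$, and $\Delta=o(\epsilon^{4/3})$ by (\ref{regime.equation}). By Corollary \ref{main.corollary}, it is therefore enough to verify the two conditions uniformly in $\theta^0$, and to show that $\sup_{\theta^0}\cB(\mu)\asymp(\mu\sqrt s)^{2e}$ for small $\mu\sqrt s$. We use the unit vector $z^0:=s^{-1/2}{\bf 1}_S$.

\begin{lemma}\label{rate.lemma}
Let $d\ge2$. Suppose that for all $\theta^0\in\Theta_0(s)$ and $\theta\in\Theta$
\begin{equation}\label{modulus.equation}
\pen(\theta^0)-\pen(\theta)\le C\sqrt s\,\cE(\theta)^{1/(2d)} .
\end{equation}
Suppose that for each small $t>0$ there are $\theta^0\in\Theta_0(s)$ and $\theta'\in\Theta$ with
\begin{equation}\label{pair.equation}
\cE(\theta')\le Ct^{2d},\qquad \pen(\theta^0)-\pen(\theta')\ge c\sqrt s\,t .
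\end{equation}
Then $\sup_{\theta^0}\cB(\mu)\asymp(\mu\sqrt s)^{2d/(2d-1)}$ for small $\mu\sqrt s$.
\end{lemma}

{\bf Proof.} Comparing $\theta_\mu$ with $\theta^0$ gives $\cB(\mu)\le C\mu\sqrt s\,\cB(\mu)^{1/(2d)}$, which is the upper bound. For the lower bound, let $t^{2d-1}$ be a small multiple of $\mu\sqrt s$, and compare $\theta_\mu$ with $\theta'$. We get
$$C\sqrt s\,\cB(\mu)^{1/(2d)}\ge\pen(\theta^0)-\pen(\theta_\mu)\ge c\sqrt s\,t-Ct^{2d}/\mu\ge c\sqrt s\,t/2 .$$
\eop

\subsection{A flat link function}

\begin{theorem}\label{link.theorem}
Let $d\ge3$ be odd, $r=1$, and $Y|Z\sim{\cal N}(\tanh^d(\beta^0Z),1)$. The plain penalty has exponent $d/(2d-1)$.
\end{theorem}

{\bf Proof.} Condition \ref{smooth.condition} is immediate. With probability at least $1/2$ we have both $|\beta Z|+|\beta^0Z|\le C$ and $|(\beta-\beta^0)Z|\ge c\|\beta-\beta^0\|_2$. Since $|x^d-y^d|\ge2^{1-d}|x-y|^d$, this gives $\cE(\theta)\ge c\|\beta-\beta^0\|_2^{2d}$. Condition \ref{ident.condition} and (\ref{modulus.equation}) follow. For (\ref{pair.equation}), take $\beta^0=tz^0$ and $\beta'=0$. \eop

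Here Remark \ref{source.remark} applies with $G(x)=cx^{2d}$ and $\Gamma=\sqrt s$. The rate of Theorem \ref{link.theorem} is of the order $H(\lambda_0\Gamma)$. So the bound of \cite{vdG12} is attained for these margins, even with the best $\lambda$. Moreover, at $\beta^0=0$ the score is identically zero, and Theorem \ref{lower.theorem} still requires $\lambda\ge c\lambda_0$.

\subsection{Gaussian mixture regression}

Let $r\ge2$, let $\phi$ be the standard normal density, and let
$$\rho(y,u,\eta)=-\log\sum_{k=1}^r\frac{\pi_k}{\sigma_k}\,\phi\Bigl(\frac{y-u_k}{\sigma_k}\Bigr),\qquad\eta=(\pi,\sigma).$$
The $\sigma_k$ range over a compact interval in $(0,\infty)$ that contains $1$, possibly as its only point. The weights are either all equal to $1/r$, or unknown with $\pi_k\ge\underline\pi$, where $0<\underline\pi\le1/(2r)$. We consider the plain penalty, and the weighted penalty $w_k=\pi_k$ of \cite{KC}.

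\begin{theorem}\label{mixture.theorem}
The exponents in Gaussian mixture regression are as follows.
\begin{center}
\begin{tabular}{llll}
 & weights & penalty & exponent\\ \hline
(a) & equal & plain or weighted & $r/(2r-1)$\\
(b) & unknown & weighted & $(2r-1)/(4r-3)$\\
(c) & unknown, $r=2$ & plain & $3/5$\\
(d) & unknown, $r\ge3$ & plain & $1/2$
\end{tabular}
\end{center}
\end{theorem}

In case (d), the estimator with the best $\lambda$ has the slow rate, although best subset selection has the rate $\Delta$. The proof uses moment comparison, a standard tool for mixtures; see \cite{HK}, \cite{WY} and \cite{DWYZ}. Let $F:=\sum_k\pi_k\delta_{\beta_k}$, let $F^0$ be its true value, and let $\cW$ be the Wasserstein distance of order one for the Euclidean norm.

\begin{lemma}\label{moment.lemma}
For $l\le2r$ and $\|z\|_2\le1$,
\begin{equation}\label{moment.equation}
\Bigl|\sum_k\pi_k(\beta_kz)^l-\sum_k\pi_k^0(\beta^0_kz)^l\Bigr|\le C\sqrt{\cE(\theta)} .
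\end{equation}
Moreover, $\cW(F,F^0)\le C\cE(\theta)^{1/(2d)}$, with $d=r$ for equal weights and $d=2r-1$ for unknown weights.
\end{lemma}

{\bf Proof.} Let $V$ be the span of the rows of $\beta$ and $\beta^0$, so that $\dim V\le2r$. The function
$$q(z):=\EE_\theta(Y^l|Z=z)-\EE_{\theta^0}(Y^l|Z=z)$$
is a polynomial in the projection of $z$ on $V$. Its degree is at most $l$, and its homogeneous part of degree $l$ is the difference in (\ref{moment.equation}). The squared Hellinger distance is at most $\cE(\theta)$, so Cauchy--Schwarz gives
$$\EE q^2(Z)=\EE_\theta Y^lq(Z)-\EE_{\theta^0}Y^lq(Z)\le C\sqrt{\cE(\theta)}\,\bigl(\EE q^4(Z)\bigr)^{1/4}.$$
All norms on the polynomials of degree at most $2r$ in $2r$ variables are equivalent. This proves (\ref{moment.equation}).

A uniformly distributed unit vector $z\in V$ satisfies $|(\beta_k-\beta^0_l)z|\ge c\|\beta_k-\beta_l^0\|_2$ for all $k,l$ with positive probability. For such a $z$, the distance $\cW(F,F^0)$ is at most $C$ times the distance between the projections on $z$. Now consider two distributions with at most $r$ atoms in $[-R,R]$. If their first $2r-1$ moments differ by at most $\delta$, their distance is at most $C\delta^{1/(2r-1)}$ (\cite{WY}, Proposition 1). If both have weights $1/r$, Newton's identities show that the monic polynomials with the atoms as roots have coefficients within $C\delta$ of each other. By Ostrowski's theorem the roots can then be paired within distance $C\delta^{1/r}$ (\cite{Bhatia}, Chapter VIII). \eop

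\begin{lemma}\label{matching.lemma}
If two distributions on $[-a,a]$ have the same moments up to order $d-1\ge1$, the Kullback--Leibler information between their convolutions with $\phi$ is at most $C_da^{2d}$.
\end{lemma}

{\bf Proof.} For $a\ge1$, convexity gives the bound $2a^2$. For $a\le1$, Taylor's formula bounds the difference of the two densities by $C_da^d\phi(y)e^{2|y|}$, while each density is at least $c\phi(y)e^{-|y|}$. Hence the $\chi^2$-divergence is at most $C_da^{2d}$. \eop

{\bf Proof of Theorem \ref{mixture.theorem}.} Condition \ref{smooth.condition} follows by differentiation, because the posterior probabilities of the components lie in $[0,1]$. The weights are bounded from below, so each atom of $F$ is within $C\cW(F,F^0)$ of an atom of $F^0$, and conversely. With Lemma \ref{moment.lemma}, this gives Condition \ref{ident.condition}. In all the examples below, the variances are equal to one.

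{\it Cases (a), (b) and (c).} Take $d$ as in Lemma \ref{moment.lemma}. The map $v\mapsto\|v_S\|_1$ is $\sqrt s$-Lipschitz, which gives (\ref{modulus.equation}) for the weighted penalty. In case (a), the plain penalty is a multiple of the weighted one. In case (c), join two atoms when they are within $C\cW(F,F^0)$ of each other. A bipartite graph on $2+2$ vertices without isolated vertices has a perfect matching, so (\ref{modulus.equation}) holds again.

For (\ref{pair.equation}) it suffices to find two admissible mixing distributions on $\R$ with the same first $d-1$ moments and different penalties. Indeed, we replace each atom $x$ by $txz^0$, let $\theta^0$ be the one with the larger penalty, and apply Lemma \ref{matching.lemma} given $Z$.

In case (a), take the atoms $\cos(\varphi+2\pi k/r)$, $k=1,\ldots,r$. Their moments of order less than $r$ do not depend on $\varphi$. The sum of their absolute values does, since it has a corner where an atom crosses zero.

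In case (b), start with weights $1/r$, distinct atoms $x_2,\ldots,x_r<0$, and a small atom $x_1>0$. The map from weights and atoms to the moments of order $0,\ldots,2r-1$ is a local diffeomorphism, by the confluent Vandermonde determinant. Follow the curve on which only the last moment changes, at unit speed. The derivative of $\sum_k\pi_k(x_k)_+$ is then the coefficient of $x^{2r-1}$ in the Hermite interpolant of $x_+$ with double nodes $x_k$. This coefficient is the derivative of $x/\prod_{k\ge2}(x-x_k)^2$ at $x_1$, which is non-zero for small $x_1$. The mean is fixed along the curve, so $\sum_k\pi_k|x_k|$ changes.

In case (c), take $\frac14\delta_{\sqrt3}+\frac34\delta_{-1/\sqrt3}$ and $\frac12\delta_1+\frac12\delta_{-1}$. Both have mean zero and variance one, and their penalties are $4/\sqrt3$ and $2$.

{\it Case (d).} The upper bound is $\cB(\mu)\le\mu\,\pen(\theta^0)\le C\mu\sqrt s$. For the lower bound, let $\theta^0$ have weights $1/r$, the two atoms $(\frac12\pm t)z^0$, and $r-2$ atoms at zero. Let $\theta'$ have the atom $\frac12z^0$ with weight $2/r$, and $r-1$ atoms at zero that share the remaining weight equally. These weights are at least $1/(2r)$. We have $\pen(\theta')=\sqrt s/2$, and $\cE(\theta')\le Ct^4$ by convexity and Lemma \ref{matching.lemma}. If $t^4$ is a small multiple of $\mu\sqrt s$, every noiseless solution $\theta$ therefore satisfies $\pen(\theta)<0.8\sqrt s$.

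Put $x_k:=\beta_kz^0$. As $\|\beta_k\|_1\ge\sqrt s|x_k|$, at most one $x_k$ exceeds $0.4$. Since $\cE(\theta)\le C\mu\sqrt s$ is small, so is $\cW(F,F^0)$. Thus, after relabeling, $x_1$ is close to $1/2$ and $x_2,\ldots,x_r$ are close to zero. The polynomial
$$x(x-x_1)^2\prod_{k\ge2}(x-x_k)$$
has degree $r+2\le2r$ and bounded coefficients. Its integral is zero under the projection of $F$ on $z^0$, and at least $ct^2$ under the projection of $F^0$. By (\ref{moment.equation}), $\cE(\theta)\ge ct^4\ge c\mu\sqrt s$. \eop

\section{The geometry of the excess risk}\label{geometry.section}

From now on Condition \ref{smooth.condition} is in force. We write $\|\cdot\|$ for the norm in $L_2(P)$, and
$$\ell_\theta:=\rho_\theta-\rho_{\theta^0},\qquad \xi_\theta:=-\nabla_u\rho(Y,\beta Z,\eta),\qquad I_\theta:=P\xi_\theta\xi_\theta^T .$$
We also write $\theta+v:=(\beta+v,\eta)$ and $\theta_J:=(\beta_J,\eta)$. The $j$-th column of a matrix $b$ is $b^{(j)}$.

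\subsection{Likelihood ratios}

Part (a) of the next lemma is a standard truncation bound, in the spirit of \cite{WS}.

\begin{lemma}\label{basic.lemma}
Let $\theta\in\Theta$ and $\|v\|_2\le2\sqrt rR$.

(a) We have $\|\ell_\theta\|_{\psi_1}\le C$, $\ P(\ell_\theta^2\wedge1)\le C\cE(\theta)$, and $\|\ell_\theta\|\le C(\sqrt{\cE(\theta)\log n}+1/n)$.

(b) We have $\|\ell_{\theta+v}-\ell_\theta\|\le C\|v\|_2$ and $\|\ell_{\theta+v}-\ell_\theta+\xi_\theta^TvZ\|\le C\|v\|_2^2$.

(c) We have $\cE(\theta+v)\le2\cE(\theta)+C\|v\|_2^2$.
\end{lemma}

{\bf Proof.} The variables $Y$, $\beta Z$ and $\beta^0Z$ are sub-Gaussian, which gives the $\psi_1$-bound. Since $Pe^{-\ell_\theta}=1$,
$$\cE(\theta)=P(\ell_\theta+e^{-\ell_\theta}-1)\ge cP(\ell_\theta^2\wedge|\ell_\theta|).$$
This gives the second bound in (a), and the third follows by truncation at $C\log n$. Part (b) is Taylor's formula. Taylor's formula also gives $\cE(\theta+v)+\cE(\theta-v)\le2\cE(\theta)+C\|v\|_2^2$, and $\cE(\theta-v)\ge0$. \eop

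\subsection{Compressing the irrelevant columns}

Let $D:=r(r+1)/2$. Order the columns of $\beta$ outside $S$ by decreasing $\ell_1$-norm. Let $T(\theta)$ be the sum of the $\ell_1$-norms of all but the first $D$ of them. The next lemma is a quantitative form of Carath\'eodory's reduction.

\begin{lemma}\label{compress.lemma}
For all $\mu>0$, all noiseless solutions $\theta_\mu$, and all $\theta\in\Theta$,
$$\cE(\theta)+\mu\,\pen(\theta)\ge\cE(\theta_\mu)+\mu\,\pen(\theta_\mu)+c\mu T(\theta).$$
In particular, $T(\theta_\mu)=0$.
\end{lemma}

{\bf Proof.} Split the ordered columns into consecutive groups of size $D+1$, leaving aside an incomplete last group. Symmetric $r\times r$ matrices form a space of dimension $D$. So in each group there is a relation $\sum_ja_j\beta^{(j)}\beta^{(j)T}=0$ with $\max_j|a_j|=1$.

Multiply the columns of the group by $\sqrt{1+a_j}$, or else by $\sqrt{1-a_j}$. Either operation preserves $\beta_{S^c}\beta_{S^c}^T$. It therefore preserves the norms of the rows and the law of $(Y,\beta Z)$, and hence the excess risk. The average of $\sqrt{1+a_j}$ and $\sqrt{1-a_j}$ is at most one, and it is $1/\sqrt2$ when $|a_j|=1$. So one of the two operations lowers the penalty by at least $(1-1/\sqrt2)/K$ times the smallest $\ell_1$-norm in the group.

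The sum of these smallest norms over the groups is at least $T(\theta)/(D+1)$. We thus obtain a point of $\Theta$ with excess risk $\cE(\theta)$ and penalty at most $\pen(\theta)-cT(\theta)$. \eop

Let $J(\theta)$ consist of $S$ and the first $D+s$ indices in the above ordering. Define
$$\|b\|_*:=\|b\|_1+\sqrt s\,\|b\|_2 .$$
Let $J=J(\theta)$, and let $b'$ be obtained from $\beta_{J^c}$ by setting any collection of columns to zero. Each column of $b'$ has $\ell_1$-norm at most $T(\theta_J)/s$, so $s\|b'\|_2^2\le T(\theta_J)\|b'\|_1$. Hence
\begin{equation}\label{star.equation}
T(\theta_J+b')=T(\theta_J)+\|b'\|_1,\qquad \|b'\|_*\le2T(\theta_J+b').
\end{equation}

\subsection{Informative columns}

Let $J=J(\theta)$, $b=\beta_{J^c}$, $I=I_{\theta_J}$ and $0<\kappa<1$. We call a column of $b$ {\it informative} if
$$b^{(j)T}Ib^{(j)}>\kappa^2\|b^{(j)}\|_2^2 .$$
Write $b=g+b'$, where $g$ contains the informative columns and $b'$ the others.

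\begin{lemma}\label{informative.lemma}
If $\|b\|_2\le c\kappa$, then $\|g\|_2\le C\sqrt{\cE(\theta)}/\kappa$ and
$$\|\ell_{\theta_J}\|\le\|\ell_\theta\|+C\|g\|_2+C\kappa\|b'\|_2 .$$
The constants do not depend on $\kappa$.
\end{lemma}

{\bf Proof.} Changing the signs of irrelevant covariables does not change $P$. Hence $\cE(\theta-2g)=\cE(\theta)$. By Lemma \ref{basic.lemma}(a), the variable $U:=\ell_{\theta-2g}-\ell_\theta$ satisfies $P(U^2\wedge1)\le C\cE(\theta)$.

Let $V:=2\xi_{\theta_J}^TgZ$. We have
$$U=\int_{-1}^1\xi^T_{\theta_J+b'+tg}\,gZ\,dt ,$$
and each $\xi_{\theta_J+b'+tg}$ is within $C\|b\|_2$ of $\xi_{\theta_J}$ in $L_4(P)$. So $\|U-V\|\le C\|b\|_2\|g\|_2$. Since $\xi_{\theta_J}$ is independent of $Z_{J^c}$, we have $\|V\|^2=4\sum_jg^{(j)T}Ig^{(j)}\ge4\kappa^2\|g\|_2^2$. Using $|V|\le(|V|\wedge1)+V^2$ and $\|V^2\|\le C\|g\|_2^2$, we find
$$2\kappa\|g\|_2\le\|V\|\le C\sqrt{\cE(\theta)}+C\|b\|_2\|g\|_2 .$$
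This proves the first claim. For the second, apply Lemma \ref{basic.lemma}(b) at $\theta_J$ with $v=b$. We have $\|\xi_{\theta_J}^TbZ\|\le C\|g\|_2+\kappa\|b'\|_2$ and $\|b\|_2^2\le c\kappa(\|g\|_2+\|b'\|_2)$. \eop

\section{Bounds for the empirical process}\label{process.section}

We write $\nu(\theta):=(P_n-P)\ell_\theta$. All matrices $b$ in this section satisfy $\|b\|_2\le2\sqrt rR$.

\subsection{Generic chaining}

We use two published results. The first is Theorem 5.5 of \cite{Dirksen}. Let ${\cal F}$ be a class of functions with $\psi_2$-norms at most $\varrho$, and let $\gamma$ be its $\gamma_2$-functional for the $\psi_2$-metric. Then for $x\ge1$, with probability at least $1-e^{-x}$,
\begin{equation}\label{Dirksen.equation}
\sup_{f\in{\cal F}}|(P_n-P)f^2|\le C\Bigl(\frac{\gamma^2}n+\frac{\varrho\gamma}{\sqrt n}+\varrho^2\sqrt{\frac xn}+\varrho^2\frac xn\Bigr).
\end{equation}
The second is that an $\ell_1$-ball of radius $M$ in $\R^{rp}$ has $\gamma_2$-functional at most $CM\sqrt L$ for the Euclidean metric. This follows from the majorizing measure theorem (\cite{Talagrand}, Theorem 2.1.1), as in \cite{vdG12}.

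\begin{lemma}\label{chaining.lemma}
Let $f(X,v)$ be continuously differentiable in $v\in\R^r$, with $f(X,0)=0$ and
$$\|\nabla_vf(X,v)\|_2\le\Psi(X)+B\|v\|_2,\qquad\|\Psi\|_{\psi_2}\le a ,$$
where $0\le a\le p$ and $0<B\le p$. Fix $C_0\ge1$. With probability at least $1-e^{-C_0sL}$, for all $b$,
$$|(P_n-P)f(X,bZ)|\le C\lambda_0\|b\|_*\bigl(a+B\|b\|_2+B\lambda_0\|b\|_*\bigr)+C/n ,$$
where $C$ also depends on $C_0$.
\end{lemma}

{\bf Proof.} First restrict to $\|b\|_1\le M$ and $\|b\|_2\le m$. Put
$$\omega:=\lambda_0(M+\sqrt s\,m),\qquad B':=B+\frac a{m+\omega},\qquad q:=B'\|v\|_2^2+\Psi^2/B' .$$
Then $|f|\le q$, $\|\nabla f\|_2\le\sqrt{2B'q}$ and $\|\nabla q\|_2\le2\sqrt{B'q}$. It follows that $f_1:=\sqrt{2q+f}$ and $f_2:=\sqrt{2q}$ are $3\sqrt{B'}$-Lipschitz in $v$, and $f=f_1^2-f_2^2$.

Apply (\ref{Dirksen.equation}) to the two classes $\{f_i(X,bZ)\}$, with $x$ a large multiple of $sL$. We have $\gamma/\sqrt n\le C\sqrt{B'}\,\omega$ and $\varrho^2\le C(B'm^2+a^2/B')$. Moreover,
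$$B'\omega^2\le B\omega^2+a\omega,\qquad \varrho\sqrt{B'}\le C(Bm+a),\qquad \varrho^2\epsilon\le C(Bm+a)\omega ,$$
where the last bound uses $m\epsilon\le\omega$ and $\epsilon\le1$. So the supremum is at most $C\omega(a+Bm+B\omega)$.

Now take a union bound over the $O(L^2)$ relevant dyadic pairs $M,m\ge p^{-5}$. For $\|b\|_2\le p^{-5}$ the resulting bound is at most $C/n$. \eop

\subsection{A uniform expansion}

Let $J\supset S$, and let $\theta\in\Theta$ have all its non-zero columns in $J$. Let $W=W(\theta,J)$ be the matrix with columns $P_n\xi_\theta Z_j$ for $j\notin J$, and zero columns for $j\in J$. For $x\ge0$, define
$$N_k(x):=\Bigl(\sum_{j=1}^n\bigl(|W_k|_{(j)}-x\bigr)_+^2\Bigr)^{1/2},$$
where $|W_k|_{(1)}\ge|W_k|_{(2)}\ge\cdots$ are the ordered absolute entries of row $k$. If $v$ has at most $n$ non-zero entries, then
\begin{equation}\label{soft.equation}
\langle W_k,v\rangle\le x\|v\|_1+N_k(x)\|v\|_2 .
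\end{equation}
If $N_k(x)>0$, equality holds for some such unit vector supported outside $J$. Finally, let $h:=\lambda_0/L$.

\begin{lemma}\label{event.lemma}
Fix $c_1>0$. With probability at least $1-C/n$, the following holds for all $J\supset S$ with $|J|=2s+D$, all $\theta\in\Theta$ supported on $J$, and all $b$ supported on $J^c$.

(i) $|\nu(\theta)|\le C(\epsilon\|\ell_\theta\|+\Delta)$.

(ii) $|\nu(\theta+b)-\nu(\theta)|\le C\lambda_0\|b\|_*(1+\lambda_0\|b\|_*)+C/n$.

(iii) If each row of $b$ has at most $2n$ non-zero entries, then
$$|\nu(\theta+b)-\nu(\theta)+\langle W,b\rangle|\le CL^K(\|b\|_2+\epsilon)\lambda_0\|b\|_*+C/n .$$

(iv) If $\kappa\ge0$ and $b^{(j)T}I_\theta b^{(j)}\le\kappa^2\|b^{(j)}\|_2^2$ for all $j$, then
$$|\langle W,b\rangle|\le C(\kappa+\sqrt\epsilon)\lambda_0\|b\|_*+C/n .$$

(v) $N_k(x-h)\le CN_k(x+h)+C\epsilon$ for all $k$ and all $x\ge c_1\lambda_0$.

Only $n_0$ and the constant in (v) depend on $c_1$.
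\end{lemma}

{\bf Proof.} We work on two events that do not involve $J$ or $\theta$, and have probability at least $1-C/n$. On the first, $\max_i(|Y_i|+\|Z_i\|_2)\le p$. On the second, every submatrix of the design with $O(s)$ rows and $s$ columns has operator norm at most $C\sqrt{sL}$. The latter follows from the Gaussian operator norm bound and a union bound.

On the first event, $\nu(\theta+b)$, $W$, $I_\theta$ and $\|\ell_\theta\|$ are Lipschitz in $\theta$ with constant $p^C$. Also, $N_k(x)$ is $1$-Lipschitz in $W$. It therefore suffices to treat $\theta$ in a net of mesh $p^{-C'}$, with $C'$ large. The number of pairs $(J,\theta)$ is then $e^{O(sL)}$. So we fix $(J,\theta)$, and prove each statement with failure probability $O(e^{-C_0sL})$, for an arbitrary constant $C_0$.

(i) Truncation at $C\log n$ and the $\psi_1$-bound give
$$P|\ell_\theta|^m\le C\,m!\,(C\log n)^{m-2}(\|\ell_\theta\|^2+n^{-2}),\qquad m\ge2 .$$
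Now apply Bernstein's inequality.

(ii) Apply Lemma \ref{chaining.lemma} to $\rho(Y,\beta Z+v,\eta)-\rho(Y,\beta Z,\eta)$, with $a,B\le C$.

(iii) Let $f(X,v):=\rho(Y,\beta Z+v,\eta)-\rho(Y,\beta Z,\eta)+\xi_\theta^Tv$. As $P\xi_\theta^TbZ=0$, the quantity to be bounded is $|(P_n-P)f(X,bZ)|$. Put $\omega:=\lambda_0\|b\|_*$. By sparsity, $\omega\le C\sqrt L\|b\|_2$. Let $\Psi:=1+|Y|+\|\beta Z\|_2$, and call $X$ an outlier if $\Psi>C_1\sqrt L$, with $C_1$ large.

If $X$ is not an outlier, then $\|\nabla_vf\|_2\le CL^{K/2}\|v\|_2$. For $\|v\|_2\le1$ this follows from the bound on the second derivatives, and for $\|v\|_2\ge1$ from the bound on the gradient. Lemma \ref{chaining.lemma} with $a=0$ bounds this part of the process by $CL^K\|b\|_2\omega+C/n$.

For outliers we use $|f|\le C(\Psi+\|v\|_2)\|v\|_2$. Their contribution to $P|f|$ is at most $C/p$. Since $P\exp[c\Psi^2{\bf 1}\{\Psi>C_1\sqrt L\}]\le1+1/p$, Chernoff's bound shows that the sum of $\Psi^2(X_i)$ over the outliers is at most $CsL$. In particular, there are $O(s)$ outliers. Split each row of $b$ into blocks of $s$ entries, in decreasing order of size. The Euclidean norms of the blocks add up to at most $C\|b\|_*/\sqrt s$. By the submatrix bound, the sum of $\|bZ_i\|_2^2$ over the outliers is thus at most $CL\|b\|_*^2$. By Cauchy--Schwarz, their contribution to $P_n|f|$ is at most $C(\epsilon\omega+\omega^2)$. This proves (iii).

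(iv) Given $(Y_i,Z_{i,J})_{i\le n}$, the columns of $W$ outside $J$ are independent ${\cal N}(0,\hat I/n)$, where $\hat I:=P_n\xi_\theta\xi_\theta^T$. So we may write $W=n^{-1/2}\hat I^{1/2}\Xi$ there, with $\Xi$ standard Gaussian. By Bernstein's inequality, $\|\hat I-I_\theta\|_2\le C\epsilon$. Hence $\|\hat I^{1/2}b\|_*\le C(\kappa+\sqrt\epsilon)\|b\|_*$. By a union bound, the squares of the $s$ largest absolute entries of $\Xi$ add up to at most $CsL$. This implies $|\langle\Xi,v\rangle|\le C\sqrt L\|v\|_*$ for all $v$. Take $v=\hat I^{1/2}b$.

(v) Condition as in (iv). The entries of row $k$ are independent ${\cal N}(0,\sigma^2/n)$, and we may assume $\sigma>0$. Let $M(x)$ be the number of entries with absolute value above $x$, and let $m(x)$ be its conditional mean. Apply Chernoff's bounds at the at most $p$ levels where $m(x)$ is a positive integer. By monotonicity we obtain
$$m(x)/2-CsL\le M(x)\le2m(x)+CsL\qquad\text{for all }x\ge0 .$$
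Let $x\ge c_1\lambda_0$ and $z:=\sqrt n(x-h)/\sigma$. If $m(x-h)\ge1$, then $z\le\sqrt{2L}$. This forces $\sigma\ge c$, and so $3\sqrt nh/\sigma\le C/\sqrt L$. The Gaussian hazard rate at $z\ge0$ is at most $z+1$. It follows that $m(x-h)\le Cm(x+2h)$. Thus in all cases
$$M(x-h)\le CM(x+2h)+CsL .$$
Combine this with $h\sqrt{sL}\le\epsilon$ and the two inequalities
$$N_k(x-h)\le N_k(x+h)+2h\sqrt{M(x-h)\wedge n},\qquad N_k(x+h)\ge h\sqrt{M(x+2h)\wedge n}.$$
\eop

For any $\theta\in\Theta$, apply (i) and (ii) to $\theta_J$ and $b=\beta_{J^c}$, with $J=J(\theta)$. By Lemma \ref{basic.lemma}, $\epsilon\|\ell_{\theta_J}\|\le C(\sqrt{\Delta\cE(\theta)}+\Delta+\lambda_0\|b\|_*)$. With (\ref{star.equation}), we conclude that on the event of Lemma \ref{event.lemma},
\begin{equation}\label{global.equation}
|\nu(\theta)|\le\tfrac14\cE(\theta)+C\bigl(\Delta+\lambda_0T(\theta)+\lambda_0^2T^2(\theta)\bigr)\qquad\text{for all }\theta\in\Theta .
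\end{equation}

\subsection{Fitting the noise}

The next lemma is an approximate version of the $\ell_1$-quotient property of Gaussian matrices; see \cite{Woj}. It does not use the score, and so it also applies when the score vanishes.

\begin{lemma}\label{overfit.lemma}
Assume Condition \ref{ident.condition}. With probability at least $1-C/n$, there is a $\theta^\dagger\in\Theta$ with $P_n\ell_{\theta^\dagger}\le-c$ and $\pen(\theta^\dagger)\le C/\lambda_0$.
\end{lemma}

{\bf Proof.} Fix $j_0\notin S$. Let $\theta'\in\Theta$ be obtained from $\theta^0$ by setting the entry $(1,j_0)$ equal to one. Write $\ell:=\ell_{\theta'}$ and $\ell_-:=\max(-\ell,0)$. Condition \ref{ident.condition} gives $P\ell\ge c$. Since $P\ell^2\le C$ and $Pe^{-\ell}=1$, it follows that
$$P(e^{-\ell}-1)_+=P(1-e^{-\ell})_+\ge c .$$
We have $Pe^{-\ell}{\bf 1}\{\ell<-t\}=P_{\theta'}(\ell<-t)\le C/t$. On $\{-t\le\ell<0\}$ we have $e^{-\ell}-1\le e^t\ell_-$. Taking for $t$ a large constant gives $P\ell_-\ge c$.

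Let $v_i:=Z_{i,j_0}{\bf 1}\{\ell(X_i)<0\}$. Adding $v_i$ to the first linear predictor of $\theta^0$, for each $i$, lowers the empirical risk by $P_n\ell_-$. With probability at least $1-C/n$, we have $P_n\ell_-\ge c$ and $0<\|v\|_2\le2\sqrt n$.

Condition on the $Y_i$ and on the covariables in $S\cup\{j_0\}$. For the other indices $j$, the variables $\zeta_j:=\sum_iv_iZ_{i,j}/\|v\|_2$ are independent standard normal. Let ${\cal J}$ index the $n$ largest. Since $n\le p^{K/(K+1)}$, these all exceed $c\sqrt L$ with probability at least $1-C/n$. Put
$$\gamma:=\|v\|_2\Big/\sum_{j\in{\cal J}}\zeta_j\le C/\sqrt{nL},\qquad b:=\gamma{\bf 1}_{\cal J}.$$
Then $\|b\|_1\le C/\lambda_0$ and $\|b\|_2\le C/\sqrt L\le1$. The vector $(b^TZ_i)_{i\le n}$ equals $v+v'$, with $v'$ orthogonal to $v$. Given also the $\zeta_j$, the vector $v'$ is centered Gaussian with covariance at most $n\gamma^2I_n$. So $\|v'\|_2^2/n\le C/L$ with probability at least $1-C/n$.

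Let $\theta^\dagger$ be obtained by adding $b$ to the first row of $\beta^0$. The gradient bound and Cauchy--Schwarz give $P_n\ell_{\theta^\dagger}\le-P_n\ell_-+C/\sqrt L$, again with probability at least $1-C/n$. Finally, $\pen(\theta^\dagger)\le C(\sqrt s+1/\lambda_0)\le C/\lambda_0$. \eop

\section{Concluding remarks}

The order $\sqrt{\log p/n}$, which generic chaining shows to be sufficient, is also necessary in every model that satisfies our conditions. What remains of the risk is a deterministic bias. In singular models this bias can be of much larger order than the risk of best subset selection. Improving on it requires a different estimator, not a different tuning parameter.

The results concern global minimizers, and say nothing about other stationary points. The Gaussian design is used in Lemma \ref{compress.lemma} and in the analysis of the score, and we have not treated other designs. In regular models $\cB(\lambda_0)$ is of smaller order than $\Delta$, so that the lower bound of Corollary \ref{main.corollary} is then uninformative. We do not know whether the factor $\log n$ in $\Delta$ can be removed under our conditions. It does not affect the rates in Section \ref{examples.section}.

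\section{Proofs of Theorems \ref{upper.theorem} and \ref{lower.theorem}}\label{proofs.section}

The estimator minimizes
$$Q(\theta):=P_n\ell_\theta+\lambda\,\pen(\theta)=\cE(\theta)+\nu(\theta)+\lambda\,\pen(\theta).$$
We work on the event of Lemma \ref{event.lemma}. Every noiseless solution has $T(\theta_\mu)=0$, so (\ref{global.equation}) gives
\begin{equation}\label{competitor.equation}
Q(\hat\theta_\lambda)\le Q(\theta_\mu)\le\tfrac54\cE(\theta_\mu)+\lambda\,\pen(\theta_\mu)+C\Delta\qquad\text{for all }\lambda,\mu>0 .
\end{equation}

{\bf Proof of Theorem \ref{upper.theorem}.} Let $\lambda\ge\lambda_0$ and $\theta=\hat\theta_\lambda$. Comparison with the point $(0,\eta^0)$ gives
$$\lambda\,\pen(\theta)\le K+KP_n(1+|Y|)^2 .$$
The right-hand side is at most $C$ with probability at least $1-C/n$. Thus $\lambda_0T(\theta)\le C$. By (\ref{global.equation}) and (\ref{competitor.equation}), with $\mu=2\lambda$,
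$$\tfrac34\cE(\theta)+\lambda\,\pen(\theta)-C\lambda_0T(\theta)\le\tfrac54\cE(\theta_\mu)+\lambda\,\pen(\theta_\mu)+C\Delta .$$
Lemma \ref{compress.lemma} gives
$$\tfrac12\cE(\theta)+\lambda\,\pen(\theta)\ge\tfrac12\cE(\theta_\mu)+\lambda\,\pen(\theta_\mu)+c\lambda T(\theta).$$
Subtracting, we get $\frac14\cE(\theta)+(c\lambda-C\lambda_0)T(\theta)\le\frac34\cB(2\lambda)+C\Delta$. The coefficient of $T(\theta)$ is non-negative once $\lambda/\lambda_0$ is a large enough constant. \eop

{\bf Proof of Theorem \ref{lower.theorem}.} We also work on the event of Lemma \ref{overfit.lemma}. Let $\theta=\hat\theta_\lambda$ satisfy $\cE(\theta)\le L^{-A}$, and put $\delta^2:=\cE(\theta)+\Delta$. By Condition \ref{ident.condition} and the choice of $A$,
\begin{equation}\label{small.equation}
\|\beta_{S^c}\|_2+\delta+\epsilon\le CL^{-K-3},\qquad\max_k\|\beta_k\|_2\le R-1/2 .
\end{equation}

{\it Step 1: sparsity.} The constraint on $\beta$ is not active. So the first order conditions give $|P_n\xi_{\theta,k}Z_j|=\lambda w_k(\eta)>0$ whenever $\beta_{k,j}\ne0$. The corresponding columns of the design, with suitable signs, thus lie in one affine hyperplane of $\R^n$. Almost surely, no $n+1$ distinct columns have this property, for any choice of signs. Hence each row of $\beta$ has at most $n$ non-zero entries. This is the general position argument of \cite{Tib}.

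{\it Step 2: the tuning parameter is not small.} By Step 1 and (\ref{small.equation}),
$$\lambda_0T(\theta)\le\sqrt{rL}\,\|\beta_{S^c}\|_2\le C/L .$$
So $Q(\theta)\ge-C/L$ by (\ref{global.equation}). On the other hand, $Q(\theta)\le Q(\theta^\dagger)\le-c+C\lambda/\lambda_0$. Hence $\lambda\ge c\lambda_0$, which is the first claim. The thresholds $x_k:=\lambda w_k(\eta)$ are then at least $c_1\lambda_0$, for a constant $c_1$. This is the value that we use in Lemma \ref{event.lemma}(v).

{\it Step 3: little noise exceeds the thresholds.} Let $J=J(\theta)$, $b=\beta_{J^c}$, $W=W(\theta_J,J)$ and $T=T(\theta)$. Put $h':=h/L$. Suppose that $\tilde b$ is supported on $J^c$, has at most $2n$ non-zero entries per row, and satisfies $\|\tilde b-b\|_2\le\delta$. Lemma \ref{event.lemma}(iii) and (\ref{small.equation}) give
\begin{equation}\label{linear.equation}
|\nu(\theta_J+\tilde b)-\nu(\theta_J)+\langle W,\tilde b\rangle|\le h'\|\tilde b\|_*+C/n .
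\end{equation}
Fix $k$ with $N_k(x_k+h)>0$, and let $v$ be a unit vector with equality in (\ref{soft.equation}) at $x=x_k+h$. Let $\tilde\theta$ be obtained by adding $\delta v$ to row $k$ of $\beta$. Then $\tilde\theta\in\Theta$ by (\ref{small.equation}), and $\cE(\tilde\theta)\le C\delta^2$ by Lemma \ref{basic.lemma}(c). We apply (\ref{linear.equation}) to $\theta$ and to $\tilde\theta$, and use $\|b\|_*\le2T$ and $h'\sqrt s\le\delta$. This gives
$$0\le Q(\tilde\theta)-Q(\theta)\le C\delta^2+4h'T-\delta\bigl(\langle W_k,v\rangle-(x_k+h)\|v\|_1\bigr).$$
The expression in parentheses is $N_k(x_k+h)$. By Lemma \ref{event.lemma}(v), and since $\epsilon\le\delta$, we conclude that for every $k$
\begin{equation}\label{barrier.equation}
\delta N_k(x_k-h)\le C(\delta^2+h'T).
\end{equation}

{\it Step 4: the gain from the irrelevant columns.} Let $\kappa$ be a small constant, to be fixed in Step 5. We write $C_\kappa$ for constants that may depend on $\kappa$, and we take $n_0$ large depending on $\kappa$. Split $b=g+b'$ as in Lemma \ref{informative.lemma}, which applies by (\ref{small.equation}). Put $\theta^1:=\theta_J+b'\in\Theta$ and $T_1:=T(\theta^1)$. By (\ref{star.equation}),
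$$T=T_1+\|g\|_1,\qquad\|b'\|_*\le2T_1 .$$
Lemma \ref{informative.lemma} gives $\|g\|_2\le C_\kappa\delta$. Hence $\cE(\theta^1)\le C_\kappa\delta^2$, by Lemma \ref{basic.lemma}(c).

For the informative columns, (\ref{soft.equation}) and (\ref{barrier.equation}) give
$$\langle W,g\rangle\le\sum_kx_k\|g_k\|_1-h\|g\|_1+C_\kappa(\delta^2+h'T).$$
For the other columns, Lemma \ref{event.lemma}(iv) gives
$$|\langle W,b'\rangle|\le C\kappa\lambda_0T_1+C/n .$$
For the columns in $J$, we use Lemma \ref{event.lemma}(i), Lemma \ref{informative.lemma} and Lemma \ref{basic.lemma}(a):
$$|\nu(\theta_J)|\le C_\kappa\delta^2+C\kappa\epsilon\|b'\|_2\le C_\kappa\delta^2+C\kappa\lambda_0T_1 .$$
Insert these three bounds in (\ref{linear.equation}) with $\tilde b=b$. Note that $\lambda\,\pen(\theta)=\lambda\,\pen(\theta^1)+\sum_kx_k\|g_k\|_1$. We obtain
$$Q(\theta)\ge\lambda\,\pen(\theta^1)+(h-C_\kappa h')\|g\|_1-(C\kappa\lambda_0+C_\kappa h')T_1-C_\kappa\delta^2 .$$
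Since $h'=h/L=\lambda_0/L^2$, this implies for $n\ge n_0$ that
\begin{equation}\label{gain.equation}
Q(\theta)\ge\lambda\,\pen(\theta^1)-C\kappa\lambda_0T_1-C_\kappa\delta^2 .
\end{equation}

{\it Step 5: comparison with the noiseless problem.} Let $\mu=\lambda/2$, and choose $\theta_\mu$ with $\cE(\theta_\mu)=\cB(\mu)$. Lemma \ref{compress.lemma}, applied to $\theta^1$, gives
$$2\cE(\theta^1)+\lambda\,\pen(\theta^1)\ge2\cB(\mu)+\lambda\,\pen(\theta_\mu)+c\lambda T_1 .$$
Combining this with (\ref{competitor.equation}) and (\ref{gain.equation}), we find
$$\tfrac34\cB(\lambda/2)+(c\lambda-C\kappa\lambda_0)T_1\le2\cE(\theta^1)+C_\kappa\delta^2\le C_\kappa\delta^2 .$$
By Step 2, we can fix $\kappa$, independently of $\lambda$, so that the coefficient of $T_1$ is non-negative. This proves the second claim. \eop

\end{document}
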